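\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand\R{\mathbb R}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}

\title{Step-size thresholds of the scaled gradient method on H\"older smooth
convex functions: gradient amplification and periodic orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scaled gradient algorithm (SGA),
$x^{k+1}=x^k-\alpha\|\nabla f(x^k)\|^{(1-\nu)/\nu}\nabla f(x^k)$, is known to
converge when $L\alpha^\nu\le1$, provided that $f$ is convex, has bounded level
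sets, and has a $\nu$-H\"older gradient with constant $L$. We prove that the
constant $1$ cannot be raised uniformly in $\nu$ and the dimension. For every
$\tau>1$ there is a dimension in which, for all sufficiently small $\nu$, SGA with
$L\alpha^\nu=\tau$ has a nonconstant periodic orbit on such a function. The orbit
comes from a recursive construction that amplifies the gradient norm by any
prescribed factor. We also bound the convergence threshold of $L\alpha^\nu$, for
constant step-sizes, at each fixed $\nu\in(0,1)$. It equals $2$ on the line, and it
lies strictly between $1+\nu$ and $2$ in every dimension $n\ge2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

We ask how long the steps of a scaled gradient method may be when it is applied to
\begin{equation}\label{eq:p}
\min_{x\in\R^n}f(x)
\end{equation}
under the following hypotheses.

\begin{ass}\label{ass}
Let $\nu\in(0,1]$ and $L>0$.
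\begin{enumerate}[label=(A\arabic*)]
\item The function $f:\R^n\to\R$ is convex and differentiable, and
$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$ for all $x,y\in\R^n$.
\item The lower level sets of $f$ are bounded.
\end{enumerate}
\end{ass}

For {\it gradient descent} and $\nu=1$, the answer is classical. A constant
step-size $\alpha$ guarantees convergence if $L\alpha<2$ \cite{Nes}, and a
one-dimensional quadratic has an orbit of period two at $L\alpha=2$. The guarantees
of descent and of convergence therefore end at the same step-size, whatever the
dimension.

The {\it scaled gradient algorithm} (SGA) with constant step-size $\alpha>0$ is
\begin{equation}\label{eq:sga}
x^{k+1}=x^k-\alpha\|\nabla f(x^k)\|^{\frac{1-\nu}{\nu}}\nabla f(x^k).
\end{equation}
Its natural parameter is $\tau:=L\alpha^\nu$, which does not depend on the units of
$x$ and $f$. Ghaderi, Rahimi, Moreau and Ahookhosh
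\cite[Theorems~3.12 and~3.13]{GRMA} prove descent for $\tau\le1+\nu$ and
convergence for $\tau\le1$. Their descent inequality also gives convergence for
every $\tau<1+\nu$. They allow variable step-sizes and local H\"older constants, so
a counterexample for \eqref{eq:sga} under Assumption~\ref{ass} applies to their
setting too. The same update appears in \cite{BGPS}, and scaling by other powers of
the gradient norm is studied in \cite{WMW}. The descent inequality does not use
convexity, while the obvious obstruction, a two-cycle, needs $\tau\ge2$. For small
$\nu$ the gap is wide: it separates $\alpha\approx eL^{-1/\nu}$ from
$\alpha=2^{1/\nu}L^{-1/\nu}$. We know of no earlier result that narrows it.

{\it Periodic orbits} are a standard certificate of non-convergence \cite{LRP}. For
Lipschitz gradients they can be found systematically \cite{GDT}, because exact
interpolation conditions are available \cite{THG}. For H\"older gradients, the
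general extension and interpolation theorems \cite{DM,ZG} lose a constant factor in
$L$. That factor is the very quantity in question here, so we build the functions
directly. We use smoothed maxima of convex functions, as in \cite{Aza}, and a supply
of new orthogonal directions, as in classical lower bounds \cite{NY}. Hard functions
whose gradient stays constant between selected long steps were used by Ma and Chen
\cite{MC} for predetermined step-sizes.

\subsection{Contribution}
Let $\tau_n(\nu)$ be the threshold of $L\alpha^\nu$ below which \eqref{eq:sga}
always converges in $\R^n$ under Assumption~\ref{ass}
(Definition~\ref{def:thr}). There are two groups of results.
\begin{itemize}
\item[\textbf{(i)}] \textbf{Thresholds for a fixed exponent.}
We have $\tau_1(\nu)=2$, whereas
\[
1+\nu<\tau_n(\nu)<2\qquad\text{for all }\nu\in(0,1)\text{ and }n\ge2.
\]
The first inequality comes from an explicit Lyapunov function and the second from a
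planar orbit of period four.
\item[\textbf{(ii)}] \textbf{The optimal uniform constant.}
Our main result, Theorem~\ref{thm:main}, gives a periodic orbit for any $\tau>1$,
once $\nu$ is small enough, in a dimension that depends only on $\tau$. Hence
\[
\lim_{\nu\to0}\ \inf_{n}\tau_n(\nu)=1.
\]
In particular, the condition $\alpha\le(1/L)^{1/\nu}$ of \cite{GRMA} cannot be
replaced by $\alpha\le(\tau/L)^{1/\nu}$ for any absolute constant $\tau>1$.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:prelim} defines the thresholds and collects three tools.
Section~\ref{sec:fixed} proves (i). Section~\ref{sec:small} constructs the gradient
amplifier and proves (ii). Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Notation}
All norms are Euclidean. We write $f^*$ for the optimal value of \eqref{eq:p},
$p:=1+1/\nu$, and
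\[
H_\nu(f):=\sup_{x\ne y}\frac{\|\nabla f(x)-\nabla f(y)\|}{\|x-y\|^\nu}.
\]
The support function of a finite set $K$ is $\sigma_K(x):=\max_{g\in K}\ip gx$.
A \emph{cycle} is a nonconstant periodic orbit of \eqref{eq:sga}. Minimizers are
fixed points of \eqref{eq:sga}, so a cycle contains none.

\begin{defin}[\textbf{Convergence threshold}]\label{def:thr}
The number $\tau_n(\nu)$ is the supremum of all $\tau>0$ such that the iterates
\eqref{eq:sga} satisfy $f(x^k)\to f^*$ whenever $f$ satisfies
Assumption~\ref{ass}, $x^0\in\R^n$, and $L\alpha^\nu\le\tau$.
\end{defin}

To prove convergence it is enough to show that $\nabla f(x^k)\to0$. Indeed,
$f(x)-f^*\le\|\nabla f(x)\|\|x-x^*\|$ for a minimizer $x^*$, and a convex function
with bounded level sets grows at least linearly. Thus the iterates are bounded, and
$f(x^k)\to f^*$.

\subsection{Auxiliary results}

\begin{fact}[\textbf{Strengthened convexity inequality}]\label{fact}
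{\rm\cite[Proposition~3.2(c), with $S=\R^n$]{GRMA}} Under {\rm(A1)},
\[
f(y)\ge f(x)+\ip{\nabla f(x)}{y-x}
+\frac{\|\nabla f(y)-\nabla f(x)\|^p}{pL^{1/\nu}},\qquad\forall x,y\in\R^n.
\]
\end{fact}

The next lemma allows us to ignore (A2) when constructing cycles.

\begin{lem}[\textbf{From cycles to thresholds}]\label{lem:cycle}
Let $f$ be convex and differentiable on $\R^{n_0}$, and suppose that SGA with
step-size $\alpha$ has a cycle on $f$. Let $n\ge n_0$ and
$\tau>H_\nu(f)\alpha^\nu$. Then the same cycle occurs for a function on $\R^n$ that
satisfies Assumption~\ref{ass} with $L\alpha^\nu=\tau$. In particular,
$\tau_n(\nu)\le H_\nu(f)\alpha^\nu$.
\end{lem}
\begin{proof}
Regard $f$ as a function on $\R^n$. A positive combination of the gradients along
the cycle vanishes. The same combination of tangent planes shows that $f$ is bounded
below. Let $Q$ be a closed ball containing the cycle, and let
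$\Theta(x):=\min_{z\in Q}\sqrt{1+\|x-z\|^2}$. This function is convex and coercive.
Its gradient is $1$-Lipschitz, has norm at most $1$, and vanishes on $Q$. Hence
$H_\nu(\Theta)\le2$, and $f+\varepsilon\Theta$ has the required properties for small
$\varepsilon>0$.
\end{proof}

For convex $C^1$ functions $F,G$ and $\mu>0$, define the smoothed maximum
\[
M_\mu(F,G)(x):=\max_{0\le\theta\le1}
\big\{\theta F(x)+(1-\theta)G(x)+\mu\theta(1-\theta)\big\}.
\]
It is convex and lies between $\max\{F,G\}$ and $\max\{F,G\}+\mu/4$. The maximizer
$\theta(x)$ is the projection of $\frac12+\frac{F(x)-G(x)}{2\mu}$ onto $[0,1]$, and
\begin{equation}\label{eq:gradmax}
\nabla M_\mu(F,G)=\theta\nabla F+(1-\theta)\nabla G.
\end{equation}
Wherever one of $F,G$ exceeds the other by at least $\mu$, the smoothed maximum has
the value and the gradient of the larger one.

We call a family $F=F_\nu$ of convex $C^1$ functions, defined for all small $\nu$,
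\emph{regular} if $\limsup_{\nu\to0}H_\nu(F_\nu)<1$.

\begin{lem}[\textbf{Regularity of smoothed maxima}]\label{lem:max}
Fix $0<D<\lambda$. Let $F$ and $G$ be regular families such that, for each small
$\nu$, all gradients of $F_\nu$ and $G_\nu$ lie in one convex set of diameter at
most $D$. Then $M_\mu(F,G)$ with $\mu=\lambda^{1/\nu}$ is a regular family.
\end{lem}
\begin{proof}
Choose $H\in(D/\lambda,1)$ that bounds $H_\nu(F)$ and $H_\nu(G)$ for small $\nu$.
Since $F-G$ is $D$-Lipschitz, \eqref{eq:gradmax} shows that the gradients of
$M_\mu(F,G)$ at two points at distance $\ell$ differ by at most
\[
\min\Big\{D,\ H\ell^\nu+\frac{D^2\ell}{2\mu}\Big\}.
\]
If $\ell^\nu\ge D/H$, the first term is at most $H\ell^\nu$. Otherwise the second
term is at most
\[
\Big(H+\frac{DH}2\Big(\frac{D}{H\lambda}\Big)^{1/\nu}\Big)\ell^\nu=(H+o(1))\ell^\nu.
\qedhere
\]
\end{proof}

\section{Thresholds for a fixed H\"older exponent}\label{sec:fixed}

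Throughout this section $\nu\in(0,1)$ is fixed. If $g$ and $g^+$ are the gradients
at consecutive iterates $x$ and $x^+$, then monotonicity and (A1) give
\begin{equation}\label{eq:onestep}
\ip{g^+}{g}\le\|g\|^2,\qquad\|g^+-g\|\le\tau\|g\|,\qquad\tau=L\alpha^\nu.
\end{equation}

\subsection{The one-dimensional case}

\begin{prop}[\textbf{Threshold on the line}]\label{prop:line}
One has $\tau_1(\nu)=2$.
\end{prop}
\begin{proof}
Let $\tau<2$, and assume that no derivative along the orbit vanishes. By
\eqref{eq:onestep}, $g^+/g\in[1-\tau,1]$. Thus $|f'(x^k)|$ is nonincreasing, and
each change of sign multiplies it by at most $\tau-1<1$. If there are infinitely
many changes of sign, then $f'(x^k)\to0$. Otherwise the iterates are eventually
monotone and bounded by a minimizer. They converge, and again $f'(x^k)\to0$.

Conversely, $f(x)=|x|^{1+\nu}/(1+\nu)$ has $H_\nu(f)=2^{1-\nu}$. The step-size
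$\alpha=2$ gives $\tau=2$ and $x^{k+1}=-x^k$.
\end{proof}

\subsection{Convergence beyond the descent range}

Let $\kappa:=5^{1-p/2}/p$ and
\[
\Psi(\tau):=\frac{\tau}{1+\nu}-1-\kappa\big(1-(\tau-1)^p\big),\qquad1\le\tau\le2.
\]
This function is strictly increasing, with $\Psi(1+\nu)<0<\Psi(2)$. We denote its
zero by $\underline\tau(\nu)\in(1+\nu,2)$.

\begin{thm}[\textbf{Lyapunov decrease for long steps}]\label{thm:lyap}
Let Assumption~\ref{ass} hold, and let $1\le\tau=L\alpha^\nu<\underline\tau(\nu)$.
Then $\mathcal L(x):=f(x)+\kappa\alpha\|\nabla f(x)\|^p$ satisfies
\begin{equation}\label{eq:lyap}
\mathcal L(x^{k+1})\le\mathcal L(x^k)-\alpha|\Psi(\tau)|\,\|\nabla f(x^k)\|^p,
\qquad\forall k\ge0.
\end{equation}
Consequently, $\tau_n(\nu)\ge\underline\tau(\nu)>1+\nu$ for every $n$.
\end{thm}
\begin{proof}
Let $g\ne0$, and put $\Delta:=\|g^+-g\|/\|g\|$ and $\rho:=\|g^+\|/\|g\|$. By
\eqref{eq:onestep},
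\[
\Delta\le\tau,\qquad|\Delta-1|\le\rho\le\sqrt{1+\Delta^2}\le\sqrt5.
\]
Fact~\ref{fact} yields
\begin{equation}\label{eq:valuestep}
f(x^+)-f(x)\le-\alpha\|g\|^{p-2}\ip{g^+}g-\frac{\|g^+-g\|^p}{pL^{1/\nu}}.
\end{equation}
Since $\alpha L^{1/\nu}=\tau^{p-1}$, it follows that
\[
\frac{\mathcal L(x^+)-\mathcal L(x)}{\alpha\|g\|^p}
\le\frac{\Delta^2-1-\rho^2}2-\frac{\Delta^p}{p\tau^{p-1}}+\kappa(\rho^p-1).
\]
By the choice of $\kappa$, the right-hand side is nonincreasing in
$\rho\in[0,\sqrt5]$. It is therefore at most
\[
E(\Delta):=\Delta-1-\frac{\Delta^p}{p\tau^{p-1}}+\kappa\big(|\Delta-1|^p-1\big).
\]
On $[0,1]$ we have $E'(\Delta)\ge1-\Delta^{p-1}-(1-\Delta)^{p-1}\ge0$, because
$\kappa p\le1$ and $p\ge2$. On $[1,\tau]$ we have
$E'(\Delta)\ge1-(\Delta/\tau)^{p-1}\ge0$. Hence $E(\Delta)\le E(\tau)=\Psi(\tau)$,
which is \eqref{eq:lyap}. Summing over $k$ shows that $\nabla f(x^k)\to0$. The case
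$L\alpha^\nu<1$ reduces to $\tau=1$ by enlarging $L$.
\end{proof}

As $\nu\to1$, expanding the equation $\Psi=0$ gives
$\underline\tau(\nu)=2-\frac13(1-\nu)+O((1-\nu)^2)$. Near $\nu=1$,
Theorem~\ref{thm:lyap} thus covers two thirds of the interval $(1+\nu,2)$.

\subsection{A cycle of period four in the plane}

We now perturb a two-cycle on the line into a thin bow tie.

\begin{thm}[\textbf{Planar cycles below $2$}]\label{thm:plane}
For every $\nu\in(0,1)$ there are a smooth convex function $f$ on $\R^2$ and a
step-size with $H_\nu(f)\alpha^\nu<2$ for which SGA has a cycle of period four.
Consequently, $\tau_n(\nu)<2$ for all $n\ge2$.
\end{thm}
\begin{proof}
\emph{Step 1: the function on the axis.}
Let $\varphi'(u):=u/\sqrt{\nu+(1-\nu)u^2}$. Then $\varphi'$ is bounded, and
$\varphi''$ is positive, even and strictly decreasing in $|u|$. The weighted AM--GM
inequality gives $\varphi'(u)\le u^\nu$ for $u>0$, with equality only at $u=1$.
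Hence, for $u>u'$,
\begin{equation}\label{eq:axis}
\varphi'(u)-\varphi'(u')\le2\varphi'\big(\tfrac{u-u'}2\big)\le2^{1-\nu}(u-u')^\nu,
\end{equation}
and the two ends are equal only if $(u,u')=(1,-1)$.

\emph{Step 2: the orbit.}
For small $\delta>0$, let $\alpha^\nu:=2^\nu/(1+10\delta^2)$ and
\[
A_+:=(1+10\delta^2)(1+4\delta^2)^{\frac{\nu-1}2},\qquad
A_-:=(1+10\delta^2)(1+\delta^2)^{\frac{\nu-1}2}.
\]
Suppose that $f(u,v)$ is even in $v$ and
\begin{equation}\label{eq:data}
\nabla f(1,\delta)=A_+(1,2\delta),\qquad\nabla f(-1,3\delta)=A_-(-1,\delta).
\end{equation}
Substitution in \eqref{eq:sga} then gives the cycle
\[
(1,\delta)\to(-1,-3\delta)\to(1,-\delta)\to(-1,3\delta)\to(1,\delta).
\]
Write $A_\pm=1+m_\pm\delta^2$. As $\delta\to0$, we have $m_+\to10-2(1-\nu)$ and
$m_-\to10-\frac12(1-\nu)$.

\emph{Step 3: a convex function satisfying \eqref{eq:data}.}
Let $P_\pm(V):=3\sqrt{k_\pm+V^2}$, where $k_\pm$ are determined by $P_+'(1)=2A_+$
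and $P_-'(3)=A_-$. Thus $k_+\to5/4$ and $k_-\to72$. Fix three smooth functions,
independent of $\delta$:
\begin{itemize}
\item $\chi:\R\to[0,1]$, equal to $0$ on $(-\infty,-\frac12]$ and to $1$ on
$[\frac12,\infty)$;
\item $\eta:\R\to[0,1]$, with $\eta(0)=1$ and support in
$[-\varepsilon,\varepsilon]$, where $\varepsilon\in(0,1)$ is a small absolute
constant specified in Step~4;
\item $\psi$, supported in $[-\frac12,\frac12]$, with $\psi(0)=0$, $\psi'(0)=1$,
and $\sup|\psi|$ small in terms of $\eta$.
\end{itemize}
Define $f(u,v):=\varphi(u)+\delta^2W(u,v/\delta)$, where
\begin{align*}
W(u,V):={}&\chi(u)P_+(V)+(1-\chi(u))P_-(V)\\
&+m_+\psi(u-1)\,\eta(|V|-1)+m_-\psi(-u-1)\,\eta(|V|-3).
\end{align*}
Then
\[
\nabla f=(\varphi'+\delta^2W_u,\ \delta W_V),\qquad
\nabla^2f=\begin{pmatrix}\varphi''+\delta^2W_{uu}&\delta W_{uV}\\
\delta W_{uV}&W_{VV}\end{pmatrix},
\]
and \eqref{eq:data} holds. Uniformly in small $\delta$, the first and second
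derivatives of $W$ are bounded and $|W_{uV}|\le C(1+|V|)^{-2}$. Since $\sup|\psi|$
is small, $W_{VV}\ge c(1+|V|)^{-3}$ with $c>0$. Moreover, $W_{uu}$ and $W_{uV}$
vanish for $|u|>3/2$. The Schur complement
$\varphi''+\delta^2(W_{uu}-W_{uV}^2/W_{VV})$ is therefore positive for small
$\delta$, and $f$ is convex.

\emph{Step 4: the H\"older constant.}
We must show that $H_\nu(f)<2^{1-\nu}(1+10\delta^2)$ for small $\delta$. Otherwise,
along a sequence $\delta\to0$, there are points $x=(u,\delta V)$ and
$x'=(u',\delta V')$, with $u\ge u'$, such that
\begin{equation}\label{eq:contra}
S:=\frac1{\delta^2}\log\frac{\|\nabla f(x)-\nabla f(x')\|}{2^{1-\nu}\|x-x'\|^\nu}
\ge10-\frac1{32}.
\end{equation}
The gradients are uniformly bounded and uniformly Lipschitz, and $0<\nu<1$. Hence
$\|x-x'\|$ stays in a compact subset of $(0,\infty)$. Since
$\nabla f=(\varphi',0)+O(\delta)$,
\[
\varphi'(u)-\varphi'(u')\ge2^{1-\nu}\|x-x'\|^\nu-O(\delta).
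\]
As $\varphi'$ has finite limits at $\pm\infty$, the numbers $u,u'$ stay bounded. The
equality case of \eqref{eq:axis} then forces $u\to1$ and $u'\to-1$. Applying
\eqref{eq:axis} once more, we obtain
\begin{align*}
S\le{}&\frac{m_+\eta(|V|-1)+m_-\eta(|V'|-3)}2+\frac{(P_+'(V)-P_-'(V'))^2}8\\
&-\frac{\nu}{2\delta^2}\log\Big(1+\frac{\delta^2(V-V')^2}{(u-u')^2}\Big)+o(1).
\end{align*}
If one of the two values of $\eta$ is zero, then $|P'_\pm|\le3$ gives
$S\le5+\frac92+o(1)$. If not, $V$ is within $\varepsilon$ of $\pm1$ and $V'$ is
within $\varepsilon$ of $\pm3$. Considering opposite and equal signs, we get
\begin{align*}
S&\le10-\tfrac54(1-\nu)+\max\big\{\tfrac98-2\nu,\ \tfrac18-\tfrac\nu2\big\}
+C_0\varepsilon+o(1)\\
&\le10-\tfrac18+C_0\varepsilon+o(1),
\end{align*}
where $C_0$ is an absolute constant. Choose $\varepsilon$ with
$C_0\varepsilon\le1/16$. Both cases then contradict \eqref{eq:contra}. The bound on
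$\tau_n(\nu)$ follows from Lemma~\ref{lem:cycle}.
\end{proof}

\section{Cycles for every $\tau>1$ and small exponents}\label{sec:small}

Every cycle contains a step with $f(x^+)\ge f(x)$. At that step
\eqref{eq:valuestep} gives $\ip{g^+}g\le0$, and \eqref{eq:onestep} then gives
$\|g^+\|\le\sqrt{\tau^2-1}\,\|g\|$. If $\tau$ is close to $1$, the rest of the cycle
must therefore amplify the gradient norm by a large factor. A single step amplifies
it by at most $\sqrt{1+\tau^2}$, so many steps have to be combined without
violating convexity.

In this section $\tau\in(1,6/5]$ is fixed and $\alpha:=\tau^{1/\nu}$. From a point
with gradient $g$, SGA moves by $-t(g)g$, where
\[
t(g):=\tau^{1/\nu}\|g\|^{1/\nu-1},\qquad\|t(g)g\|=(\tau\|g\|)^{1/\nu}.
\]
As $\nu\to0$, gradients of different norms produce steps of exponentially different
lengths. A finite construction made with smaller gradients then occupies a single
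point on the scale of a larger gradient. This makes a recursion possible.

To have orthogonal directions available, we work in $\ell^2$. Each function below
depends only on the projection onto the span of a finite set. Unless stated
otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $\nu\to0$.

\subsection{Blocks and their concatenation}

\begin{defin}[\textbf{Block}]\label{def:block}
Let $K\subset\ell^2$ be finite, let $a,b\in K\setminus\{0\}$, and let $\Lambda\ge0$
satisfy $\diam K\le\tau\Lambda$. These data do not depend on $\nu$. We call
$(a,b,K,\Lambda)$ a \emph{block} if there is a regular family $F$ such that:
\begin{enumerate}[label=(B\arabic*)]
\item all gradients of $F$ lie in $\conv K$, and
$\sup|F-\sigma_K|=O((\tau\Lambda)^{1/\nu})$;
\item $F(\xi a)=\xi\|a\|^2$ and $\nabla F(\xi a)=a$ for all $\xi\ge0$;
\item SGA on $F$, started at $0$, reaches a point $x^{\rm out}$ with gradient $b$
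after finitely many (possibly zero) steps, and all iterates up to $x^{\rm out}$ lie
in a ball about $0$ of radius $O((\tau\Lambda)^{1/\nu})$.
\end{enumerate}
\end{defin}

Thus a block is entered along a ray with gradient $a$ and left with gradient $b$.
The linear function $\ip a\cdot$ gives the \emph{trivial block} $(a,a,\{a\},0)$.
Orthogonal transformations map blocks to blocks.

The next lemma joins two blocks by one long step along $-b$, followed by many short
steps along $-a'$.

\begin{lem}[\textbf{Concatenation}]\label{lem:glue}
Let $(a,b,K,\Lambda)$ and $(a',b',K',\Lambda')$ be blocks, let $d\ge0$, and set
$u:=b+da'$. Suppose that, for all $g\in K$ and $g'\in K'$:
\begin{enumerate}[label={\rm(C\arabic*)}]
\item $\max\{\Lambda,\Lambda'\}<\|b\|$, and $\|a'\|<\|b\|$ if $d>0$;
\item $\|g-g'\|<\tau\|b\|$;
\item $\ip{g'}a\le\|a\|^2$;
\item $\ip{a'}b<\ip gb$;
\item $\ip{g'}u\le\ip{a'}u<\ip gu$.
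\end{enumerate}
Then $(a,b',K\cup K',\|b\|)$ is a block.
\end{lem}
\begin{proof}
Let $F$ and $F'$ be the families of the two blocks, and let $x^{\rm out}$ be the
exit point of the first. Put $T:=t(b)$. By (C1), the errors in (B1) and the radii in
(B3) are $o(T)$ for both blocks. Set
\[
x^+:=x^{\rm out}-Tb,\qquad N:=\lfloor dT/t(a')\rfloor,\qquad z:=x^+-Nt(a')a'.
\]
If $d>0$, then $t(a')=o(T)$. In every case, therefore, $x^+=-Tb+o(T)$ and
$z=-Tu+o(T)$.

Choose $\gamma>0$ so that the strict inequalities in (C4) and (C5) hold with a
margin of $2\gamma$. By (C1) and (C2), there is $\lambda$ with
$\diam(K\cup K')<\lambda<\tau\|b\|$. Put $\mu:=\lambda^{1/\nu}=o(T)$ and
\[
G(x):=F'(x-z)-T\big(\ip{a'}u+\gamma\big),\qquad\widetilde F:=M_\mu(F,G).
\]
The family $\widetilde F$ is regular by Lemma~\ref{lem:max}. Its gradients lie in
$\conv(K\cup K')$, and $\sup|\widetilde F-\sigma_{K\cup K'}|=O(T)$. This proves
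(B1).

By (C3) and (C5), uniformly in $\xi\ge0$,
\[
G(\xi a)\le\xi\sigma_{K'}(a)+T\sigma_{K'}(u)-T\big(\ip{a'}u+\gamma\big)+o(T)
\le F(\xi a)-\gamma T+o(T).
\]
The functions $F$ and $G$ are Lipschitz uniformly in $\nu$. Hence $F-G>\mu$ on this
ray and on the orbit of the first block, which lies within $o(T)$ of $0$. This
proves (B2). It also shows that SGA on $\widetilde F$ follows that orbit to
$x^{\rm out}$ and then moves to $x^+$.

On the segment $[x^+,z]$, property (B2) of the second block gives $\nabla G=a'$ and
\[
G(x)=\ip{a'}x-\gamma T+o(T).
\]
By (C4) and (C5),
\[
F(x)\le\ip{a'}x-2\gamma T+o(T)
\]
at both ends of the segment, and by convexity on all of it. Hence $G-F>\mu$ on the
segment and on the translated orbit of the second block, which lies within $o(T)$ of
$z$. So SGA moves from $x^+$ to $z$ in $N$ steps and then follows that orbit to a
point with gradient $b'$. All these iterates have norm $O(T)$, which proves (B3).
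\end{proof}

\subsection{Amplification of the gradient norm}

Put $\beta:=\sqrt\tau$, and fix $h\in(0,1/5]$ with $\tau(2-h^2)>2$. For $m\ge1$ and
$r\ge h$, let
\[
B(m,r):=\sqrt{m^2+2r(r-h)}.
\]
We call $(a,e,r)$ \emph{admissible} if
\[
\|a\|\ge1,\qquad\|e\|=1,\qquad\ip ae=-h,\qquad r>h,\qquad B(\|a\|,r)>\beta\|a\|.
\]
For fixed $a$ and $e$, the last two conditions hold for all large $r$. The following
theorem therefore gives arbitrarily large ratios $\|b\|/\|a\|$. Its second assertion
keeps all gradients in a half-ball, which is what lets the induction continue.

\begin{thm}[\textbf{Gradient amplification}]\label{thm:amp}
Let $(a,e,r)$ be admissible, and put $c:=a+re$ and $B:=B(\|a\|,r)$. Then there are a
block $(a,b,K,\Lambda)$ and a unit vector $\omega\perp a,e$ with these properties:
\begin{enumerate}[label={\rm(\alph*)}]
\item $b=c+r\omega$, so that $\|b\|=B$, and $\Lambda<B/\beta$;
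\item every $g\in K$ satisfies $\|g-c\|\le r$ and has the form $g=a+se+w$, where
$0\le s\le r$, $w\perp a,e$, and $\ip w\omega\ge0$.
\end{enumerate}
\end{thm}
\begin{proof}
Write $m:=\|a\|$. We fix $R$ and prove the theorem for all $r\le R$, by induction on
the radius.

\emph{Step 1: small radii.}
Suppose that $\sqrt2\,r<\tau m$. Take any unit vector $\omega\perp a,e$ and put
$b:=c+r\omega$. Then $\|b-a\|=\sqrt2\,r<\tau\|a\|$ and $\ip{b-a}a=-hr<0$. Apply
Lemma~\ref{lem:glue}, with $d=0$, to the trivial blocks of $a$ and $b$. It gives the
block $(a,b,\{a,b\},m)$, which satisfies (a) and (b).

\emph{Step 2: uniform choice of parameters.}
In the remaining cases, $(m,r)$ lies in the compact set
\[
Z:=\{(m,r):m\ge1,\ \tau m\le\sqrt2\,r,\ r\le R\}.
\]
On $Z$ we have $r\ge0.7m$ and $r-h\ge0.5m$, so $B^2\ge1.7m^2>\tau^2m^2$. Also
$B^2\ge1-2hr+2r^2\ge(2-h^2)r^2$. Thus
\begin{equation}\label{eq:room}
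B/\beta>\beta m,\qquad2r^2<\tau B^2.
\end{equation}
Let $\rho_*=\rho_*(m,r)\in(h,r)$ be the solution of $B(m,\rho_*)=B/\beta$. It is
continuous on $Z$. For an angle $\phi\in(0,\pi/2)$ and $\rho\in(h,r)$, define
\[
r':=h+(r-h)\cos\phi,\qquad d:=\frac{(\rho-h)\cos\phi+\rho\sin\phi}h.
\]
We claim that, for one sufficiently small $\phi$, the inequalities
\begin{align}
2r^2(1+\sin\phi)&<\tau^2B(m,\rho)^2,\label{eq:i}\\
B^2-2r'(r'-h)&<B(m,\rho)^2,\label{eq:ii}\\
(r-r'\cos\phi)(\rho-h)&<\rho r'\sin\phi,\label{eq:iii}\\
d(r^2-r'^2)&<(r-\rho)(\rho-dr'\sin\phi)\tan\phi\label{eq:iv}
\end{align}
hold at $\rho=\rho_*$ throughout $Z$. By \eqref{eq:room}, the first two are strict
at $\phi=0$. In the last two, the left-hand sides are $O(\phi^2)$ as $\phi\to0$,
while the right-hand sides are at least a positive constant times $\phi$. All of
this is uniform on $Z$ by compactness, which proves the claim.

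Fix this $\phi$. There is $\varepsilon>0$ such that
$\max\{r',\rho_*\}\le r-\varepsilon$ on $Z$. It now suffices to prove the theorem for
a given $(m,r)\in Z$, assuming it for all admissible triples of radius at most
$r-\varepsilon$.

\emph{Step 3: two smaller blocks.}
Choose a unit vector $\omega\perp a,e$ and a vector $\zeta\perp a,e,\omega$ with
$\|\zeta\|^2=r^2-r'^2$. Set
\[
e':=\cos\phi\,e+\sin\phi\,\omega,\qquad a':=c+\zeta-r'e'.
\]
Since $\ip c{e'}=(r-h)\cos\phi=r'-h$ and $\|c\|^2+r^2=B^2$, we have
\[
\ip{a'}{e'}=-h,\qquad\|a'\|^2=B^2-2r'(r'-h)\ge m^2.
\]
Hence $B(\|a'\|,r')=B$, and \eqref{eq:ii} at $\rho_*$ shows that $(a',e',r')$ is
admissible. The induction hypothesis gives a block $(a',b',K',\Lambda')$ with
\[
b'=c+\zeta+r'\omega',\qquad\Lambda'<B/\beta.
\]
Write the elements of $K'$ as $g'=a'+s'e'+w'$, as in (b). After an orthogonal
transformation fixing $a'$ and $e'$, we may assume that all the vectors $w'$,
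including $r'\omega'$, are orthogonal to $a,e,\omega,\zeta$.

Next, choose $\rho\in(h,\rho_*)$ so close to $\rho_*$ that
\eqref{eq:i}--\eqref{eq:iv} still hold and $B(m,\rho)>\max\{\Lambda',\beta m\}$.
Then $(a,e,\rho)$ is admissible, and the induction hypothesis gives a block
$(a,b,K,\Lambda)$ with $\Lambda<\|b\|=B(m,\rho)$. After an orthogonal transformation
fixing $a$ and $e$, we may assume that
\[
b=a+\rho e+\rho\omega
\]
and that $K$ is orthogonal to $\zeta$ and to all $w'$. Write the elements of $K$ as
$g=a+se+w$, where $0\le s\le\rho$ and $\ip w\omega\ge0$.

We show that $(a,b',K\cup K',\|b\|)$ is the required block, with unit vector
$\widehat\omega:=(\zeta+r'\omega')/r$.

\emph{Step 4: assertions {\rm(a)} and {\rm(b)}.}
We have $b'=c+r\widehat\omega$ and $\|b\|<B/\beta$, which is (a). For $g\in K$,
\[
\|g-c\|\le\rho+(r-\rho)=r,\qquad\ip w{\widehat\omega}=0.
\]
For $g'\in K'$,
\begin{equation}\label{eq:gprime}
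g'-c=\zeta-(r'-s')e'+w'.
\end{equation}
Therefore $\|g'-c\|^2\le\|\zeta\|^2+r'^2=r^2$. The coefficient of $e$ in $g'-a$ is
$r-(r'-s')\cos\phi\in[0,r]$. The remaining component is
$\zeta-(r'-s')\sin\phi\,\omega+w'$. It is orthogonal to $a$ and $e$, and its inner
product with $r\widehat\omega$ is $\|\zeta\|^2+r'\ip{w'}{\omega'}\ge0$. This
proves (b).

\emph{Step 5: the hypotheses of Lemma~\ref{lem:glue}.}
Let $u:=b+da'$. Condition (C1) follows from the choice of $\rho$ and from
\eqref{eq:ii}. Condition (C3) follows from Step~4 and $\ip ae<0$.

By \eqref{eq:gprime} and the orthogonality arranged in Step~3,
\[
\ip{g-c}{g'-c}=(r'-s')\big((r-s)\cos\phi-\ip w\omega\sin\phi\big)\ge-r^2\sin\phi.
\]
Hence $\|g-g'\|^2\le2r^2(1+\sin\phi)$, and \eqref{eq:i} gives (C2).

Condition (C4) follows from \eqref{eq:iii}, because
\begin{align*}
\ip{g-a}b&=s(\rho-h)+\rho\ip w\omega\ge0,\\
\ip{a'-a}b&=(r-r'\cos\phi)(\rho-h)-\rho r'\sin\phi<0.
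\end{align*}

Finally, the definition of $d$ says that $\ip{e'}u=\ip{e'}b-dh=0$. By
\eqref{eq:gprime}, every $g'\in K'$, including $a'$, therefore satisfies
\[
\ip{g'-c}u=\ip\zeta u=d(r^2-r'^2).
\]
Let $\varkappa:=\ip\omega u=\rho-dr'\sin\phi$, which is positive by \eqref{eq:iv}.
From $\ip{e'}u=0$ we get $\ip eu=-\varkappa\tan\phi$. Thus, for $g\in K$,
\[
\ip{g-c}u=(r-s)\varkappa\tan\phi+\varkappa\ip w\omega
\ge(r-\rho)\varkappa\tan\phi>d(r^2-r'^2),
\]
again by \eqref{eq:iv}. This is (C5), and Lemma~\ref{lem:glue} completes the
induction.
\end{proof}

\subsection{Closing the orbit}

After the amplification, the long step along $-b$ overshoots and raises the function
value. Two straight runs of short steps then lead back to the entrance of the block.

\begin{thm}[\textbf{Cycles for every $\tau>1$}]\label{thm:main}
For every $\tau>1$ there are $n\in\mathbb N$ and $\nu_0>0$ with the following
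property. For each $\nu\in(0,\nu_0)$ there are a function on $\R^n$ satisfying
Assumption~\ref{ass} and a constant step-size with $L\alpha^\nu=\tau$ for which SGA
has a cycle.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:cycle}, it suffices to take $\tau\le6/5$ and to construct, in a
dimension independent of $\nu$, a regular family on which SGA with
$\alpha=\tau^{1/\nu}$ has a cycle.

\emph{Step 1: constants.}
Apply Theorem~\ref{thm:amp} with $\|a\|=1$ and a large radius $r$. The resulting
block satisfies
\[
\diam K<\beta\|b\|,\qquad\min_{g\in K}\ip gb=\ip ab=1-hr,
\]
and $\|b\|/r\to\sqrt2$ as $r\to\infty$. Put
\[
\varepsilon:=(\tau-\beta)/2,\qquad v:=b+2a,\qquad q:=-\varepsilon v.
\]
Fix $r$ so large that
\begin{equation}\label{eq:large}
\ip qa=\varepsilon(hr-3)>2,\qquad\varepsilon\|v\|^2>hr,\qquad
\beta\|b\|+\|q\|+2<\tau\|b\|.
\end{equation}
These inequalities imply
\begin{equation}\label{eq:q}
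2<\|q\|<\|b\|,\qquad\|q-2a\|<\|q\|,\qquad\ip{q-2a}a>0,\qquad\ip{q-2a}q>0.
\end{equation}
They also allow us to choose $\lambda$ with
$\diam(K\cup\{q,2a\})<\lambda<\tau\|b\|$. Let $F$ be the family of the block, and
set
\[
T:=t(b),\qquad\mu:=\lambda^{1/\nu}=o(T),\qquad x^+:=x^{\rm out}-Tb=-Tb+o(T).
\]

\emph{Step 2: the run along $-a$.}
Let $\ell_1(x):=2\ip ax-T$. By (B2) and \eqref{eq:gradmax}, the gradient of
$M_\mu(F,\ell_1)$ at $\xi a$ is $\psi(\xi)a$, for a continuous function
$\psi:[0,\infty)\to[1,2]$. We build this part of the orbit backwards. Put
$\xi_0:=0$, and use the intermediate value theorem to choose $\xi_{j+1}$ with
\[
\xi_{j+1}-(\tau\psi(\xi_{j+1}))^{1/\nu}=\xi_j.
\]
The increments lie between $\tau^{1/\nu}$ and $(2\tau)^{1/\nu}=o(T)$. Let $J$ be the
first index with $\xi_J\ge2T$, and put $y:=\xi_Ja=2Ta+o(T)$. Then SGA on
$M_\mu(F,\ell_1)$ moves along $[0,y]$ from $y$ to $0$ in $J$ steps.

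\emph{Step 3: the run from $x^+$ to $y$.}
We have $y-x^+=Tv+o(T)$. Let
$N:=\lceil\|y-x^+\|/(\tau\|q\|)^{1/\nu}\rceil$, which tends to infinity because
$\|q\|<\|b\|$. Define $q_\nu$ by
\[
x^+-Nt(q_\nu)q_\nu=y.
\]
Its direction tends to that of $-v$, and
$\|q_\nu\|=\tau^{-1}(\|y-x^+\|/N)^\nu\to\|q\|$. Hence $q_\nu\to q$.

Put $\mu':=\|q\|^{1/\nu}$, which is $o(t(q_\nu))$ and $o(T)$, and define
\[
\ell_2(x):=\ell_1(y)+\ip{q_\nu}{x-y}-\mu',\qquad
G:=M_{\mu'}(\ell_1,\ell_2),\qquad f:=M_\mu(F,G).
\]
Since $\|q-2a\|<\|q\|$, Lemma~\ref{lem:max} shows that $G$ is regular. By the choice
of $\lambda$, the same lemma shows that $f$ is regular.

\emph{Step 4: verification of the cycle.}
We have $\ell_2(x)-\ell_1(x)=\ip{q_\nu-2a}{x-y}-\mu'$. By \eqref{eq:q}, for small
$\nu$ this difference is at most $-\mu'$ on $[0,y]$. It is at least $\mu'$ at the
points
\[
y_j:=y+jt(q_\nu)q_\nu,\qquad1\le j\le N,
\]
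where $y_N=x^+$. Thus $G$ has the value and the gradient of $\ell_1$ on $[0,y]$, and
$\nabla G(y_j)=q_\nu$. We now follow SGA on $f$ from $0$.

On the orbit of the block, which lies within $o(T)$ of $0$, we have $F=o(T)$ and
$G=-T+o(T)$. Hence $\nabla f=\nabla F$ there, and SGA reaches $x^{\rm out}$ and then
$x^+$.

Next, (B1) and (B2) give
\[
(\ell_2-F)(y)=T+o(T),\qquad
(\ell_2-F)(x^+)=\big(4+\varepsilon\|v\|^2-hr\big)T+o(T).
\]
The function $\ell_2-F$ is concave and $G\ge\ell_2$. By \eqref{eq:large}, it follows
that $G-F\ge T-o(T)>\mu$ on $[x^+,y]$. Hence $\nabla f(y_j)=q_\nu$ for every $j$,
and SGA moves from $x^+$ to $y$.

Finally, $f$ and $M_\mu(F,\ell_1)$ have the same gradient on $[0,y]$. By Step~2, SGA
returns from $y$ to $0$. The orbit is therefore periodic, and it is nonconstant
because $y\ne0$.

All the vectors used lie in the span of $K$, which depends only on $\tau$.
Restricting $f$ to that span finishes the proof.
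\end{proof}

\begin{cor}[\textbf{Optimal uniform step-size constant}]\label{cor:main}
One has
\[
\inf_{\nu\in(0,1]}\ \inf_n\tau_n(\nu)=\lim_{\nu\to0}\ \inf_n\tau_n(\nu)=1.
\]
\end{cor}
\begin{proof}
The lower bound $\tau_n(\nu)\ge1$ follows from Theorem~\ref{thm:lyap} for $\nu<1$ and
is classical for $\nu=1$. By Theorem~\ref{thm:main},
$\limsup_{\nu\to0}\inf_n\tau_n(\nu)\le\tau$ for every $\tau>1$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under Assumption~\ref{ass}, the condition $L\alpha^\nu\le1$ has the best constant
that guarantees convergence of SGA for all exponents and all dimensions. For a fixed
$\nu\in(0,1)$ and $n\ge2$, constant step-sizes remain safe somewhat beyond the
descent bound $1+\nu$, but cycles appear before the one-dimensional threshold $2$.

We have not determined $\tau_n(\nu)$ for any $n\ge2$ and $\nu\in(0,1)$. The dimension
in Theorem~\ref{thm:main} depends on $\tau$, and we do not know whether
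$\tau_n(\nu)\to1$ as $\nu\to0$ for a fixed $n$. Finally, Corollary~\ref{cor:main} is
sharp for $L\alpha^\nu$. For the step-size itself, it places the dimension-free
threshold between $(1+\nu)^{1/\nu}L^{-1/\nu}$ and $e^{o(1/\nu)}L^{-1/\nu}$. Whether
this threshold is $O(L^{-1/\nu})$ uniformly in $\nu$ remains open.

\begin{thebibliography}{99}
\bibitem{Aza} D.~Azagra, Global and fine approximation of convex functions,
\emph{Proc. London Math. Soc.} 107 (2013), 799--824.

\bibitem{BGPS} J.~Bolte, L.~Glaudin, E.~Pauwels, M.~Serrurier, The backtrack H\"older
gradient method with application to min-max and min-min problems,
\emph{Open J. Math. Optim.} 4 (2023).

\bibitem{DM} T.~Deck, C.~Mudarra, Differentiable convex extensions with sharp
Lipschitz constants, arXiv:2512.13324 (2025).

\bibitem{GRMA} S.~Ghaderi, M.~Rahimi, Y.~Moreau, M.~Ahookhosh, (Adaptive) Scaled
gradient methods beyond locally H\"older smoothness: Lyapunov analysis, convergence
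rate and complexity, arXiv preprint (November 2025).

\bibitem{GDT} B.~Goujaud, A.~Dieuleveut, A.~Taylor, Counter-examples in first-order
optimization: a constructive approach, \emph{IEEE Control Syst. Lett.} 7 (2023).

\bibitem{LRP} L.~Lessard, B.~Recht, A.~Packard, Analysis and design of optimization
algorithms via integral quadratic constraints, \emph{SIAM J. Optim.} 26 (2016),
57--95.

\bibitem{MC} J.~Ma, Y.~Chen, A lower bound for stepsize-based acceleration of
gradient descent, arXiv:2608.10418 (2026).

\bibitem{NY} A.~S.~Nemirovsky, D.~B.~Yudin, \emph{Problem Complexity and Method
Efficiency in Optimization}, Wiley, 1983.

\bibitem{Nes} Y.~Nesterov, \emph{Lectures on Convex Optimization}, 2nd ed., Springer,
2018.

\bibitem{THG} A.~B.~Taylor, J.~M.~Hendrickx, F.~Glineur, Smooth strongly convex
interpolation and exact worst-case performance of first-order methods,
\emph{Math. Program.} 161 (2017), 307--345.

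\bibitem{WMW} A.~C.~Wilson, L.~Mackey, A.~Wibisono, Accelerating rescaled gradient
descent: fast optimization of smooth functions, \emph{Advances in Neural Information
Processing Systems} 32 (2019).

\bibitem{ZG} A.~Zoll, B.~Grimmer, Inexactly smooth performance estimation and new
optimized gradient methods, arXiv:2606.01505 (2026).
\end{thebibliography}

\end{document}
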